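# When Can Usage Times Depend on the User? Online Assortment Optimization with Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online assortment optimization with reusable resources. Users arrive at adversarially chosen times, follow substitutable choice models, and keep a product for a random time whose distribution depends on the user. Gong et al. (2022) proved that the myopic policy is 1/2-competitive when there is no such dependence, and that no constant ratio is possible when the dependence is unrestricted. We locate the boundary between these cases. Call the set of possible pairs of expected revenue and usage distribution of a product its *catalog*. First, for every catalog, the competitive ratio of the myopic policy is $\Theta(1/\kappa)$, where $\kappa$ is the largest ratio between two truncated mean usage times per unit of revenue. If revenue does not depend on the user and usage distributions are unobserved, no policy does better by more than a constant factor. Second, if usage distributions are observed, a constant ratio is achievable for a catalog together with its small perturbations if and only if a combinatorial parameter, its *ladder height*, is finite. One policy, which does not know the catalog, achieves a constant ratio whenever the height is finite. Third, the worst-case loss from heterogeneity is polynomial for random usage times, although it is logarithmic for deterministic ones. The positive results hold for arbitrary inventories and rest on a Cauchy–Schwarz inequality for the revenue that one policy blocks in another.

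**Keywords:** assortment optimization • reusable resources • user-dependent usage times • competitive ratio

## 1. Introduction

Cloud providers, rental platforms, and make-to-order manufacturers sell access to capacity that comes back. Each arriving user is shown an assortment, picks at most one product, holds it for a random time, and returns it. When demand cannot be forecast, a natural goal is to earn a fixed fraction of the clairvoyant revenue on every arrival sequence. Golrezaei et al. (2014) obtained such guarantees for products that are sold outright. For reusable products, Gong et al. (2022) proved that the *myopic policy*, which maximizes the expected revenue from the current user, earns half of the clairvoyant revenue.

Their theorem assumes that the usage time of a product has the same distribution for all users. This is a strong restriction, since different users bring different jobs to the same server. Gong et al. also showed that no constant ratio is possible if the distribution may vary arbitrarily. The two results leave open everything in between. They do not say, for example, whether the myopic policy has a constant ratio when usage times agree only in mean and variance.

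In this paper, we ask *for which families of usage distributions a constant competitive ratio is possible*. We answer the question for the myopic policy, for sellers who charge a fixed fee and cannot observe a user's distribution, and, up to small perturbations of the family, for sellers who can observe it.

### 1.1. Mathematical Formulation

There are $n$ products with integer inventories $c_i\ge1$. Users $t=1,\dots,T$ arrive at arbitrary real times $a_1<\dots<a_T$. The seller offers user $t$ an assortment $S\in\mathcal S$ of available products. The user selects at most one product, and selects $i\in S$ with probability $\phi_t(i,S)$. We make the following standard assumption throughout.

**Assumption 1.** *The family $\mathcal S$ is closed under taking subsets, and $\phi_t(i,S)\ge\phi_t(i,S')$ whenever $i\in S\subseteq S'\in\mathcal S$.*

For each product $i$, user $t$ has a *contract* $\theta_{it}=(r_{it},F_{it})$. If the user selects $i$, the seller earns expected revenue $r_{it}>0$, and one unit is busy during $[a_t,a_t+D_{it})$. The usage time $D_{it}\in[0,\infty]$ is drawn independently from $F_{it}$ and is not identically zero. The contracts for product $i$ come from a possibly infinite *catalog* $\mathcal C_i$. The main model of Gong et al. is the case in which each catalog has one element.

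An oblivious adversary chooses the users. An online policy knows nothing about future users, and we distinguish two kinds.

- A *blind* policy sees the choice model and revenues of the current user, but not the usage distributions. The myopic policy is blind.
- An *informed* policy also sees the usage distributions, but not their realizations.

The clairvoyant policy knows all users and contracts in advance, and learns choices and usage times as they occur. We write OPT for its expected revenue. A policy is $\alpha$-competitive if it earns at least $\alpha\cdot\mathrm{OPT}$ in expectation on every instance.

Our results are stated in terms of the *profile* of a contract $\theta=(r,F)$:
$$m_\theta(u)=\frac{\mathbb E[\min(D,u)]}{r\,u}\quad(0<u<\infty),\qquad m_\theta(\infty)=\lim_{u\to\infty}m_\theta(u)=\frac{\mathbb P(D=\infty)}{r}.$$
It is the fraction of a window of length $u$ that one dollar of revenue occupies. Note that
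$$m_\theta(u)\text{ is nonincreasing},\qquad u\,m_\theta(u)\text{ is nondecreasing},\qquad m_\theta(u)\ge\mathbb P(D\ge u)/r. \tag{1}$$

### 1.2. Our Contributions

**Myopic policy.** Define the *spread* of a catalog by
$$\kappa(\mathcal C)=\sup\{m_\theta(u)/m_{\theta'}(u):\ \theta,\theta'\in\mathcal C,\ 0<u<\infty\}.$$
For every catalog, the competitive ratio of the myopic policy lies between $1/(146\kappa)$ and $8/\kappa$ (Theorems 1 and 4). Finite spread is therefore necessary and sufficient for this policy to have a constant ratio. If all contracts in the catalog have the same revenue, the bound $8/\kappa$ applies to every blind policy. The myopic policy is then within an absolute constant factor of the best blind policy, catalog by catalog. We have not optimized constants, and for one-element catalogs the bound of Gong et al. is better.

**Informed policies.** An informed seller can tolerate infinite spread. The obstruction is the following structure.

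**Definition 1.** A *$k$-ladder* consists of contracts $\theta_1,\dots,\theta_k$ and finite windows $u_1,\dots,u_k>0$ such that $u_{j+1}\le u_j/2$ and
$$m_{\theta_l}(u_j)\le m_{\theta_j}(u_j)/k^2\qquad\text{for all }j<l.$$
The *height* $h(\mathcal C)$ is the supremum of all $k$ for which $\mathcal C$ contains a $k$-ladder.

For example, two contracts with $D\equiv1$ and $D\equiv\infty$ have infinite spread and height at most two.

For $0<\varepsilon\le1/2$, let the *neighborhood* $\mathcal C^\varepsilon\supseteq\mathcal C$ consist of the contracts $\theta'=(r,F')$ for which some $\theta=(r,F)\in\mathcal C$ satisfies
$$d_{\mathrm{TV}}(F,F')\le\varepsilon\qquad\text{and}\qquad(1-\varepsilon)m_\theta\le m_{\theta'}\le m_\theta .$$
The best ratio of an informed policy for $\mathcal C^\varepsilon$ lies between $\Omega(h^{-8})$ and $80/(\varepsilon h)$, where $h=h(\mathcal C)$ (Theorems 2 and 5). Hence *$\mathcal C^\varepsilon$ admits a constant ratio if and only if $\mathcal C$ has finite height.* A single policy attains $\Omega(h^{-9})$ without knowing the catalog. The guarantees apply in particular to $\mathcal C$ itself, whereas we prove the converse only for the neighborhood.

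**Polynomial rates.** For deterministic usage times, the loss is logarithmic in the range of durations and revenue rates (Ekbatani et al. 2025). Random usage times behave differently. Let the *likelihood ratio* $\chi(\mathcal C)$ be the least $\chi$ such that $F/r\le\chi F'/r'$, as measures, for all $(r,F),(r',F')\in\mathcal C$. The best ratio that informed policies can guarantee is $\Theta(1/\kappa)$ over all catalogs of spread at most $\kappa$. It is $\Theta(1/\sqrt\chi)$ over all catalogs of likelihood ratio at most $\chi$ (Theorems 1, 3, and 6).

### 1.3. Challenges and New Techniques

The main task is to bound the revenue that the clairvoyant earns from products that are unavailable to the online policy. Gong et al. pass sampled usage times from one policy to the other through a queue, which requires identical distributions. Charging each busy period separately fails even for one distribution. If $D$ is uniform on $J$ widely separated values, an independent system can start on the order of $\log J$ rentals, in expectation, during one busy period.

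We instead treat blocked revenue as a bilinear form and prove a Cauchy–Schwarz inequality for it (Lemma 3), in the spirit of the energy inequality of potential theory. The form is not symmetric, and its kernel changes from user to user. We therefore slice each survival curve into horizontal layers and index the layers in two ways, by height and by cumulative area. When we compare a layer of one user with a user whose profile is larger, either the second user's layer of the same height is longer, or that user's layer of the same cumulative area is shorter. A Schur-type test handles the first case, and a maximal inequality handles the second. The decomposition is reminiscent of $K$-divisibility in interpolation theory (Brudnyi and Krugljak 1991).

### 1.4. Related Work

With user-independent usage times, Goyal et al. (2025) obtain the ratio $1-1/e$ for large inventories. They also extend the impossibility result of Gong et al. to deterministic user-dependent durations. For matching with unit inventories and a common deterministic duration, Delong et al. (2024) beat $1/2$, and Cheng (2026) obtains $1-1/e$. When the arrival distribution is known, user-dependent usage times are no obstacle to a constant guarantee (Rusmevichientong et al. 2020).

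The closest work on adversarial heterogeneity concerns deterministic durations. Logarithmic bounds are known for interval scheduling (Lipton and Tomkins 1994) and for non-reusable products with several prices (Ball and Queyranne 2009, Ma and Simchi-Levi 2020). For large inventories, revenue rates in $[1,R]$, and declared durations in $[1,\Delta]$, Ekbatani et al. (2025) obtain the optimal loss factor $(1+o(1))\ln(R\Delta)$. They also allow a duration to be known only within an interval, at a cost equal to the squared ratio of its endpoints. Chen et al. (2026) replace the global range of revenue rates by a local one. Simchi-Levi et al. (2025) analyze greedy-like policies with network resources and decaying rewards. To our knowledge, no earlier work characterizes the families of random usage times that admit a constant ratio. Our ladders resemble the thresholds used in learning theory (Alon et al. 2019).

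### 1.5. Outline

Section 2 analyzes the myopic policy. Section 3 gives the informed policies. Section 4 constructs the hard instances, and Section 5 concludes.

## 2. Competitive Ratio of Myopic Policy

### 2.1. Notation

When a product is fixed, we drop its index and write $m_t$ for the profile of user $t$. Let $K_t(z)=\mathbb P(D_t>z)/r_t$, so that $u\,m_t(u)=\int_0^uK_t$. A *flow* is a nonnegative vector $x$, where $x_t$ represents expected revenue from user $t$. Write $|x|=\sum_tx_t$, and define the *load*, the *load seen by user $t$*, and the *energy*:
$$\ell_x(z)=\sum_{s:\,a_s\le z}x_sK_s(z-a_s),\qquad \ell^-_x(t)=\sum_{s<t}x_sK_s(a_t-a_s),$$
$$\mathcal E(x)=\sum_{s\le t}x_sx_tK_s(a_t-a_s)\ \le\ |x|\cdot\sup_z\ell_x(z). \tag{2}$$

If a policy rents the product to each user $s$ with probability exactly $x_s/r_s$, then $\ell_x$ is the expected number of busy units, so $\ell_x\le c$. If it does so with probability at most $x_s/r_s$, Markov's inequality gives
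$$\mathbb P(\text{the product is unavailable to user }t)\le\ell_x^-(t)/c. \tag{3}$$

Let $y_{it}$ be the clairvoyant's expected revenue from renting $i$ to $t$. Then $\ell_{y_i}\le c_i$ and $Y:=\sum_i|y_i|=\mathrm{OPT}$. Let $R_t(S)=\sum_{i\in S}r_{it}\phi_t(i,S)$. For every fixed set $O$ of products,
$$\max_{S\subseteq O,\,S\in\mathcal S}R_t(S)\ \ge\ \mathbb E[R_t(S_t^*\cap O)]\ \ge\ \sum_{i\in O}y_{it} \tag{4}$$
by Assumption 1, where $S_t^*$ is the clairvoyant's assortment. We use no other property of $y$, so our guarantees also hold against the fluid linear program in Gong et al. (2022, Section 4.3). Finally, the AM–GM inequality gives
$$Y\le X+\sqrt{bXY}\quad\Longrightarrow\quad Y\le(b+2)X. \tag{5}$$

### 2.2. Guarantee in Terms of the Spread

**Theorem 1.** *If every catalog has spread at most $\kappa$, the myopic policy is $1/(146\kappa)$-competitive for all inventories.*

**Proof.** Let $x_i$ be the flow of the myopic policy on product $i$, and let $X=\sum_i|x_i|$. Apply (4) to the set of available products, take expectations, and use (3). This gives
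$$Y\le X+\sum_i\frac1{c_i}\sum_ty_{it}\,\ell^-_{x_i}(t).$$
Lemma 3 below bounds the inner sum by $12\sqrt{\kappa\,\mathcal E(x_i)\mathcal E(y_i)}$. By (2), this is at most $12c_i\sqrt{\kappa|x_i||y_i|}$. Summing over $i$ with the Cauchy–Schwarz inequality, we get $Y\le X+12\sqrt{\kappa XY}$. Now (5) gives $Y\le146\kappa X$. □

### 2.3. Two-Way Slicing Technique

In this subsection, the times $a_1\le\dots\le a_T$ may have ties, and $x,y$ are arbitrary nonnegative vectors. We begin with two inequalities for intervals.

**Lemma 1.** *For lengths $L_t,L'_t\in[0,\infty]$, let $H(x,L)=\sum_{s\le t}x_sx_t\mathbf 1\{a_t-a_s<L_s\}$. Then*
$$\sum_{s\le t}x_sy_t\mathbf 1\{a_t-a_s<L_s\le L'_t\}\le2\sqrt{H(x,L)\,H(y,L')}.$$

**Proof.** Write $s\to t$ if the pair contributes a positive term on the left. Put $\xi_t=\sum_{s:s\to t}x_s$ and $\eta_s=\sum_{t:s\to t}y_t$. By Cauchy–Schwarz,
$$\Big(\sum_{s\to t}x_sy_t\Big)^2\le\Big(\sum_{s\to t}x_sy_t\frac{\xi_t}{\eta_s}\Big)\Big(\sum_{s\to t}x_sy_t\frac{\eta_s}{\xi_t}\Big)\le\Big(\sum_sx_s\max_{t:s\to t}\xi_t\Big)\Big(\sum_ty_t\max_{s:s\to t}\eta_s\Big),$$
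where an empty maximum is zero.

If $s\to t$ and $s'\to t$ with $s\le s'$, then $a_{s'}-a_s\le a_t-a_s<L_s$. Thus every product $x_sx_{s'}$ in the first factor is a term of $H(x,L)$, and each term occurs at most twice.

If $s\to t$ and $s\to t'$ with $t\le t'$, then $a_{t'}-a_t\le a_{t'}-a_s<L_s\le L'_t$. In the same way, the second factor is at most $2H(y,L')$. □

**Lemma 2.** *For lengths $L_t,L'_t\in(0,\infty)$, let $U(x,L)=\sum_{s\le t}x_sx_t\mathbf 1\{a_t-a_s<L_s\}/L_s$. Then*
$$\sum_{s\le t}\frac{x_sy_t}{L_s}\mathbf 1\{a_t-a_s<L_s,\ L'_t\le L_s\}\le10\sqrt{U(x,L)\,U(y,L')}.$$

**Proof.** Define
$$f=\sum_s\frac{x_s}{L_s}\mathbf 1_{[a_s,a_s+L_s)},\qquad g=\sum_t\frac{y_t}{L'_t}\mathbf 1_{[a_t,a_t+L'_t)}.$$
For $s\le t$, the intervals of $s$ and $t$ in $f$ overlap only if $a_t-a_s<L_s$, and the overlap is at most $L_t$. Hence $\|f\|_2^2\le2U(x,L)$, and likewise $\|g\|_2^2\le2U(y,L')$.

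Let $g^*(z)$ be the supremum of the averages of $g$ over intervals containing $z$. The Hardy–Littlewood maximal inequality on the line states that $\|g^*\|_2\le(1+\sqrt2)\|g\|_2$ (Grafakos and Montgomery-Smith 1997).

Fix $s$. For each $t$ that contributes on the left, the interval $[a_t,a_t+L'_t)$ lies in $[a_s,a_s+2L_s)$. The sum of these $y_t$ is therefore at most
$$\int_{a_s}^{a_s+2L_s}g\ \le\ 2L_s\,g^*(z)\qquad\text{for every }z\in[a_s,a_s+L_s).$$
Average over $z$, multiply by $x_s/L_s$, and sum over $s$. The left side of the lemma is then at most
$$2\int fg^*\le4(1+\sqrt2)\sqrt{U(x,L)\,U(y,L')}.\qquad\square$$

Fix $\lambda\ge1$. A rental to user $s$ of realized length $d>0$ *covers* user $t$ if $m_s(d)\le\lambda m_t(d)$. In words, $t$ is at most $\lambda$ times as profitable as $s$ on the time scale of that rental. For $s\le t$, define
$$G_{st}=\mathbb P\big(D_s>a_t-a_s\ \text{ and }\ m_s(D_s)\le\lambda m_t(D_s)\big)\big/r_s .$$

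**Lemma 3.** *For arbitrary contracts and flows,*
$$\sum_{s\le t}x_sy_tG_{st}\le12\sqrt{\lambda\,\mathcal E(x)\,\mathcal E(y)}.$$
*In particular, if the contracts have spread at most $\kappa$, then $\sum_ty_t\ell^-_x(t)\le12\sqrt{\kappa\,\mathcal E(x)\mathcal E(y)}$.*

**Proof.** The second claim follows from the first, because $G_{st}=K_s(a_t-a_s)$ when $\lambda=\kappa$. For the first, put $K'_t=\lambda K_t$, and mark all quantities computed from $K'$ with a prime. Thus $m'_t=\lambda m_t$, and $y$ has energy $\lambda\mathcal E(y)$ under $K'$.

*Slicing by height.* For $v>0$, let $L_s(v)$ be the length of the interval $\{z\ge0:K_s(z)>v\}$. By right-continuity, $z<L_s(v)$ if and only if $K_s(z)>v$. Hence
$$\int_0^\infty\mathbf 1\{z<L_s(v)\}\,dv=K_s(z). \tag{6}$$
So $L_s$ maps Lebesgue measure to $F_s/r_s$ on $(0,\infty]$. It follows that $G_{st}$ is the measure of the set of heights $v$ with
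$$a_t-a_s<L_s(v)\qquad\text{and}\qquad m_s(L_s(v))\le m'_t(L_s(v)).$$
Call such a height *long* for $(s,t)$ if $L'_t(v)\ge L_s(v)$, and *short* otherwise.

Apply Lemma 1 at each $v$, integrate, and use Cauchy–Schwarz and (6). The long heights contribute at most $2\sqrt{\lambda\mathcal E(x)\mathcal E(y)}$.

*Slicing by area.* Define
$$A_s(v)=\int_v^\infty L_s(w)\,dw=\int_0^\infty(K_s(z)-v)^+\,dz .$$
For every finite $u>0$ we have $A_s(v)\ge u\,m_s(u)-vu$, with equality if $u=L_s(v)$.

On the interval where $0<L_s(v)<\infty$, the function $A_s$ is continuous, decreases strictly toward zero, and has derivative $-L_s$ almost everywhere. We can therefore index these layers by $\alpha=A_s(v)$ and write $\Lambda_s(\alpha)=L_s(v)$. By a change of variables and (6),
$$\int\frac{\mathbf 1\{z<\Lambda_s(\alpha)\}}{\Lambda_s(\alpha)}\,d\alpha\le K_s(z), \tag{7}$$
where the integral is over the domain of $\Lambda_s$.

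Let $v$ be short for $(s,t)$, and put $d=L_s(v)$. If $d=\infty$, then $v\le m_s(\infty)\le m'_t(\infty)\le v$, where the last inequality holds because $L'_t(v)<\infty$. This determines a single height, which we may ignore. If $d<\infty$, then
$$A'_t(v)\ge d\,m'_t(d)-vd\ge d\,m_s(d)-vd=A_s(v)=:\alpha>0 .$$
So there is a height $v'\ge v$ with $A'_t(v')=\alpha$, and
$$0<\Lambda'_t(\alpha)=L'_t(v')\le L'_t(v)<\Lambda_s(\alpha).$$
The short heights thus contribute at most
$$\int\sum_{s\le t}\frac{x_sy_t}{\Lambda_s(\alpha)}\mathbf 1\{a_t-a_s<\Lambda_s(\alpha),\ \Lambda'_t(\alpha)\le\Lambda_s(\alpha)\}\,d\alpha .$$
Here a user whose layer $\alpha$ is undefined is given weight zero at that $\alpha$. Lemma 2, Cauchy–Schwarz, and (7) bound the integral by $10\sqrt{\lambda\mathcal E(x)\mathcal E(y)}$. □

### 2.4. Generalizations and Extensions

Two moments suffice to control the spread.

**Corollary 1.** *Suppose that all usage times of product $i$ have means in $[\mu_i,\Delta\mu_i]$ and satisfy $\mathbb E[D^2]\le\beta\,(\mathbb E[D])^2$. Suppose also that each product has either a fixed fee or a fixed price per unit of time. Then the myopic policy is $\Omega(1/(\beta\Delta))$-competitive. A seller who knows these ranges and observes each user's means can achieve the ratio $\Omega(1/(\beta\log(2\Delta)))$.*

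**Proof.** Let $\mu=\mathbb E[D]$. By Cauchy–Schwarz, $\mu^2\le\mathbb E[D/(D+u)]\cdot\mathbb E[D(D+u)]$. Therefore
$$\min(\mu,u)\ge\mathbb E[\min(D,u)]\ge\mathbb E\Big[\frac{Du}{D+u}\Big]\ge\frac{\mu u}{\beta\mu+u}\ge\frac{\min(\mu,u)}{\beta+1}.$$
Under either pricing rule, the spread is at most $(\beta+1)\Delta$, which proves the first claim.

For the second, we classify and randomly select (Awerbuch et al. 1994). Draw $j$ uniformly from $\{0,\dots,\lfloor\log_2\Delta\rfloor\}$. Run the myopic policy, allowing product $i$ only for users whose mean lies in $[2^j\mu_i,2^{j+1}\mu_i)$. The proof of Theorem 1 applies with $\kappa=2(\beta+1)$ and with $y_{it}$ set to zero outside the chosen class. Averaging over $j$ completes the proof. □

Gong et al. raise the case of products that need several machines. The next corollary covers parallel use. It also covers sequential use when each machine is reserved from the time of the order until its step ends.

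**Corollary 2.** *Suppose that inventories belong to machines, and that a rental occupies one unit of each of at most $q$ machines, starting on arrival, for possibly correlated random times. If the pairs of rental revenue and holding-time distribution on each machine have spread at most $\kappa$, the myopic policy is $1/(146\kappa q^2)$-competitive.*

**Proof.** Index the flows $x_b,y_b$ of machine $b$ by the product–user pairs that need it, in order of arrival. Then $\sum_b|x_b|\le qX$ and $\sum_b|y_b|\le qY$. A product is unavailable only if one of its machines is. With a union bound, the proof of Theorem 1 gives
$$Y\le X+12\sum_b\sqrt{\kappa|x_b||y_b|}\le X+12q\sqrt{\kappa XY}.$$
Now apply (5). □

## 3. Informed Policies Using Booking Limits

### 3.1. From a Guide to a Policy

A *guide* is a deterministic online rule that declares a set $O_t$ of products *open* for each user. It then takes an assortment $S_t\subseteq O_t$ that maximizes $R_t$, regardless of availability. Its flows are $x_{it}=r_{it}\phi_t(i,S_t)$, and its value is $X=\sum_i|x_i|$. By (4),
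$$Y\le X+\sum_i\sum_{t:\,i\notin O_t}y_{it}. \tag{8}$$

We implement a guide with the sub-assortment sampling of Feng et al. (2020) and Goyal et al. (2025). We include the short proof.

**Lemma 4.** *For every guide and every $N\ge1$, there is a feasible online policy that earns at least $X/(4N)$ on each instance where $\ell_{x_i}\le Nc_i$ for all $i$.*

**Proof.** Let $A\in\mathcal S$, and let targets $0\le p_i\le\phi_t(i,A)$ be given for $i\in A$. We claim that some random subset of $A$ sells each $i$ with probability exactly $p_i$.

First delete the products with $p_i=0$, which preserves the hypothesis by Assumption 1. If any products remain, let $w=\min_ip_i/\phi_t(i,A)$, and offer $A$ with probability $w$. Otherwise, recurse with the targets $(p_i-w\phi_t(i,A))/(1-w)$. These targets satisfy the hypothesis, and one of them is zero, so the claim follows by induction.

Apply the claim to the available products in $S_t$, with $p_i=\phi_t(i,S_t)/(2N)$. By (3), each product is available to each user with probability at least $1/2$. The expected revenue is therefore at least $X/(4N)$. □

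### 3.2. Catalogs of Finite Height

Fix an integer $k\ge6$, and set $\lambda=2k^2$ and $N=32k^3$. The *$k$-guide* opens a product for user $t$ exactly when
$$\sum_{s<t}x_sG_{st}<c. \tag{9}$$
This booking limit counts only the ongoing rentals that cover the new user. The *$k$-policy* implements this guide by Lemma 4.

**Theorem 2.** *Suppose that $h(\mathcal C_i)\le h<\infty$ and that all contracts for product $i$ lie in $\mathcal C_i^{1/2}$, for every $i$. For each integer $k\ge\max(6,h+1)$, the $k$-policy is $2^{-21}k^{-8}$-competitive for all inventories. Moreover, one informed policy, which knows neither $h$ nor the catalogs, is $\Omega(h^{-9})$-competitive.*

**Proof.** Lemma 5 below shows that $\ell_{x_i}\le Nc_i$. By (9), Lemma 3, and (2), each product satisfies
$$\sum_{t:\,i\notin O_t}y_{it}\le\frac1{c_i}\sum_{s<t}x_{is}y_{it}G_{st}\le12\sqrt{\lambda N|x_i||y_i|}.$$
From (8) and (5), we get $Y\le146\lambda NX$. Lemma 4 then gives the ratio $1/(584\lambda N^2)\ge2^{-21}k^{-8}$.

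For the last claim, run the $k$-policy with $k=2^{j+2}$, where $j\ge1$ is drawn with probability $2^{-j}$. The smallest such $k$ that exceeds $h$ is at most $8h$, and it is drawn with probability $4/k$. □

It remains to bound the load. Rule (9) ignores rentals that do not cover the new user, so the load can be large. We show that a large load exhibits a ladder.

**Lemma 5.** *If $h(\mathcal C)<k$ and all contracts for a product lie in $\mathcal C^{1/2}$, then the $k$-guide satisfies $\ell_x\le Nc$ on that product.*

**Proof.** Let the load attain its maximum $Bc$ at time $z$, and suppose that $B>N$. We will find $k$ users and finite windows with $u_{j+1}\le u_j/2$ such that
$$m_l(u_j)\le m_j(u_j)/\lambda\qquad(j<l). \tag{10}$$
Replacing each contract by its counterpart in $\mathcal C$ loses at most a factor of two. This gives a $k$-ladder in $\mathcal C$, a contradiction.

*Step 1: Sampling ongoing rentals.* Consider the pairs $(s,d)$ with $a_s\le z$ and $d>z-a_s$. For each $s$, weight the durations $d$ by the measure $x_sF_s/(r_sBc)$. By the choice of $z$, this defines a probability distribution. Say that $(s,d)$ and $(t,e)$, with $s\le t$, *conflict* if one of the following holds:

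1. $s=t$;
2. $s<t$ and $m_s(d)\le\lambda m_t(d)$;
3. $s<t$ and $m_t(e)<m_t(d)/N$.

Take two independent draws. Since $x_s/r_s\le1$, the first case has probability at most $1/B$.

For the second case, fix the later draw $(t,e)$. Since $x_t>0$, inequality (9) holds for $t$. Every pair $(s,d)$ has $d>z-a_s\ge a_t-a_s$, so the earlier pairs that cover $t$ have total probability less than $1/B$. Allowing for both orders of the draws gives $2/B$.

For the third case, fix the earlier draw $(s,d)$. The case is impossible if $d=\infty$, so let $d$ be finite. For each $t$, the durations $e$ with $m_t(e)<m_t(d)/N$ form an upper interval. By the last inequality in (1), this interval has $F_t$-measure at most $r_tm_t(d)/N$. Since $z<a_s+d$,
$$\sum_{t:\,a_s<a_t\le z}x_tm_t(d)\le\frac1d\int_{a_s}^{a_s+2d}\ell_x\le2Bc .$$
The conflicting later pairs thus have probability at most $2/N$. Allowing for both orders gives $4/N$.

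Two draws therefore conflict with probability less than $8/N$. Among $N/8=4k^3$ independent draws, the expected number of conflicts is less than $2k^3$. Take an outcome with at most that many conflicts, and delete one draw from each. At least $2k^3$ rentals remain. Number them in order of arrival, and let $d_j$ be their durations. For all $j<l$,
$$m_l(d_j)<m_j(d_j)/\lambda\qquad\text{and}\qquad m_l(d_j)\le N\,m_l(d_l). \tag{11}$$

*Step 2: Extracting a ladder.* Let $\sigma_j=\lfloor\log_2d_j\rfloor$, with $\sigma_j=\infty$ if $d_j=\infty$. By the theorem of Erdős and Szekeres (1935), a sequence of length $2k\cdot k^2$ has a strictly decreasing subsequence of length $2k$ or a nondecreasing subsequence of length $k^2$. We apply this to $(\sigma_j)$.

In the decreasing case, keep the terms in even positions. Their durations are finite, and each is at most half of the preceding one. Using these durations as windows, (11) gives (10).

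In the nondecreasing case, renumber the subsequence as $1,\dots,k^2$. Then $d_l\ge d_j/2$ for $j<l$. Put $b_j=m_j(d_j)$ and $w=d_1$. By (1), halving a window at most doubles a profile. With (11), this gives
$$b_{j+1}\le2m_{j+1}(d_j)<b_j/k^2\qquad\text{and}\qquad b_j/2\le m_j(w)\le Nb_j .$$
Consequently, whenever $l-j\ge k$,
$$m_l(w)<2Nk^{-2k}\,m_j(w)\le2^{-k}m_j(w)/\lambda .$$
The last step uses $128k^52^k\le k^{2k}$, which holds for $k\ge6$. If $w=\infty$, the finitely many strict inequalities $m_l(w)<2^{-k}m_j(w)/\lambda$ remain true for a large finite $w$, which we use instead.

Keep the users $k,2k,\dots,k^2$, and give user $jk$ the window $u_j=2^{-j}w$. For $j<l$,
$$m_{lk}(u_j)\le2^jm_{lk}(w)<m_{jk}(w)/\lambda\le m_{jk}(u_j)/\lambda ,$$
which is (10). □

### 3.3. Tighter Result for Bounded Likelihood Ratios

**Theorem 3.** *If every catalog has likelihood ratio at most $\chi$, an informed policy that knows the catalogs is $1/(272\sqrt\chi)$-competitive for all inventories.*

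**Proof.** Fix a product. The measures $F/r$ in its catalog have bounded densities with respect to any one of them. Let $\nu$ be the measure whose density is the essential supremum of these densities. Then $F_t/r_t$ has a density $\rho_t\in[1/\chi,1]$ with respect to $\nu$. For $s\le t$, define
$$Q_{st}=\int\rho_s(w)\rho_t(w)\mathbf 1\{a_t-a_s<w\}\,\nu(dw),\qquad Q(x)=\sum_{s\le t}x_sx_tQ_{st}.$$
The guide opens the product for user $t$ exactly when
$$\sum_{s<t}x_sQ_{st}<c\qquad\text{and}\qquad\ell_x^-(t)<c\sqrt\chi .$$
Since $x_tQ_{tt}\le x_tK_t(0)\le1$, we have $Q(x)\le2c|x|$ and $\ell_x\le2c\sqrt\chi$. Also, $Q(y)\le\mathcal E(y)\le c|y|$.

For each $w$, apply Lemma 1 with all lengths equal to $w$. Use the weights $x_s\rho_s(w)$ on one side, and either $y_t\rho_t(w)$ or $y_t$ on the other. Integrating over $\nu$ with Cauchy–Schwarz gives, respectively,
$$\sum_{s<t}x_sy_tQ_{st}\le2\sqrt{Q(x)Q(y)},\qquad\sum_ty_t\ell_x^-(t)\le2\sqrt{Q(x)\,\chi\,\mathcal E(y)}.$$
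The second bound uses $1\le\chi\rho_s$.

Each of the two tests therefore fails on users of total $y$-weight at most $2\sqrt{2|x||y|}$. By (8), $Y\le X+\sqrt{32XY}$, so $Y\le34X$. Lemma 4 with $N=2\sqrt\chi$ completes the proof. □

## 4. Families of Bad Examples

All instances in this section have one product with an arbitrary inventory $c$, and every user takes the product if it is offered. The instances are random. An inequality $\mathbb E[\mathrm{ALG}]\le\alpha\,\mathbb E[\mathrm{OPT}]$, where ALG is the revenue of the online policy, implies that its competitive ratio is at most $\alpha$.

We bound OPT from below with a *plan*, that is, a flow $y$ with $y_t\le r_t$. The clairvoyant can offer an available unit to user $t$ with probability $y_t/r_t$. By (3),
$$\mathrm{OPT}\ge\sum_ty_t\big(1-\ell^-_y(t)/c\big). \tag{12}$$
We also use the following consequence of the monotonicity of $K$:
$$\sum_{p=1}^{P}K(pg)\le\frac ug\,m(u)\qquad\text{whenever }Pg\le u. \tag{13}$$

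### 4.1. Blind Policies

**Theorem 4.** *For every catalog of spread $\kappa\in[1,\infty]$ and every inventory, the competitive ratio of the myopic policy is at most $8/\kappa$. If all contracts in the catalog have the same revenue, this holds for every blind policy.*

**Proof.** Fix contracts $\theta=(r,F)$ and $\theta'=(r',F')$, a window $u$, and $\eta\in(0,1)$. Users arrive at times $u/P,2u/P,\dots,u$, where $P$ is large. Each independently has contract $\theta'$ with probability $\eta$, and $\theta$ otherwise.

For the policies in the theorem, the decision to offer does not depend on the current user's contract. Let $Z$ be the expected number of rentals, so that $(1-\eta)Z$ of them have contract $\theta$ in expectation. The first $u$ time units of every rental lie in $[0,2u]$. Hence $(1-\eta)Z\cdot ru\,m_\theta(u)\le2cu$, and
$$\mathbb E[\mathrm{ALG}]=Z\big((1-\eta)r+\eta r'\big)\le\frac{2c}{m_\theta(u)}\Big(1+\frac{\eta r'}{(1-\eta)r}\Big).$$

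Give each user with contract $\theta'$ the weight $c/(2\eta P\,m_{\theta'}(u))$, and give the others weight zero. This is a plan when $P$ is large. By (13), the expected load seen by any user is at most $c/2$, and this load is independent of the user's own contract. By (12), $\mathbb E[\mathrm{OPT}]\ge c/(4m_{\theta'}(u))$.

Letting $\eta\to0$ bounds the ratio by $8m_{\theta'}(u)/m_\theta(u)$. Take the infimum over $\theta$, $\theta'$, and $u$. □

### 4.2. Ladders

**Lemma 6.** *Let $(\theta_j,u_j)_{j\le k}$ be a $k$-ladder with $\mathbb P(D_j\ge u_j)/r_j\ge\varepsilon\,m_j(u_j)$ for all $j$, where $0<\varepsilon\le1$. For every inventory, every informed policy has competitive ratio at most $80/(\varepsilon k)$ on these contracts.*

**Proof.** We may assume that $k\ge4$. Put $V_j=1/m_j(u_j)$. For $j<k$, let
$$n_j=\lceil2V_j/V_{j+1}\rceil,\qquad\pi_j=\frac{V_j}{n_jV_{j+1}}\le\frac12,\qquad g_j=\frac{u_j}{2n_j}.$$

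*The instance.* An *episode of level $j$* occupies a half-open interval of length $u_j$. In its first half, $P$ users with contract $\theta_j$ arrive with spacing $u_j/(2P)$. If $j<k$, the episode then *branches* independently with probability $\pi_j$. In that case, its second half is cut into $n_j$ slots of length $g_j$, and each slot starts with an episode of level $j+1$. The instance is one episode of level 1.

The episodes fit in their slots. If $n_j=1$, this follows from $u_{j+1}\le u_j/2$. If $n_j\ge2$, then (1) and the ladder condition give
$$n_j\le\frac{4V_j}{V_{j+1}}\le\frac{4u_j}{u_{j+1}}\cdot\frac{m_{j+1}(u_j)}{m_j(u_j)}\le\frac{4u_j}{k^2u_{j+1}},\qquad\text{so}\qquad u_{j+1}\le\frac{g_j}{2}. \tag{14}$$
For $l\ge j$, an episode of level $j$ contains $V_j/V_l$ episodes of level $l$ in expectation.

*The online policy.* Consider the tree of all episodes that could occur. For such an episode $e$, let $z_e$ be the expected revenue from its own $P$ users, given that $e$ occurs.

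Fix a path $e_1,\dots,e_k$ from the root, and condition on the occurrence of $e_k$. The branching decisions of $e_j$ and its descendants are independent of everything up to the end of the first half of $e_j$. The expected revenue from the users of $e_j$ is therefore still $z_{e_j}$.

When the last user of $e_k$ arrives, the users of $e_j$ arrived less than $u_j$ earlier. So at least $\varepsilon z_{e_j}/V_j$ of their rentals are ongoing in expectation. It follows that
$$\sum_j z_{e_j}/V_j\le c/\varepsilon .$$
Let $\bar z_j$ be the average of $z_e$ over level $j$. Averaging this inequality over all paths gives
$$\mathbb E[\mathrm{ALG}]=\sum_j\frac{V_1}{V_j}\bar z_j\le\frac{cV_1}{\varepsilon}.$$

*The clairvoyant.* Give weight $y_t=cV_j/P$ to each user of a level-$j$ episode that does not branch. Give all other users weight zero. Then $\mathbb E|y|\ge kcV_1/2$.

Condition on a given episode occurring and not branching, and consider one of its users $t$. By (13), the earlier users of the same episode contribute at most $2c$ to $\ell^-_y(t)$. The users of its ancestors have weight zero.

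Every other earlier user lies in an earlier slot of some ancestor. Consider the ancestor of level $j$, for which we may assume that $n_j\ge2$. By (14), the users in the $p$th preceding slot arrived at least $pg_j/2$ before $t$. That slot is unaffected by the conditioning. For each $l>j$, its users of level $l$ have expected total weight at most $(V_{j+1}/V_l)\,cV_l=cV_{j+1}$. By (13), (14), and the ladder condition, the expected load from these slots is at most
$$\sum_{l>j}cV_{j+1}\sum_{p=1}^{n_j-1}K_l(pg_j/2)\ \le\ \sum_{l>j}4c\,n_jV_{j+1}\,m_l(u_j)\ \le\ \frac{16c\,(k-j)}{k^2}.$$
Summing over $j$, the conditional expectation of $\ell_y^-(t)$ is at most $2c+8c=10c$.

For large $P$, the flow $y/20$ is a plan. By (12), $\mathbb E[\mathrm{OPT}]\ge\mathbb E|y|/40\ge kcV_1/80$. □

**Theorem 5.** *For every catalog $\mathcal C$, every $\varepsilon\in(0,1/2]$, and every inventory, every informed policy has competitive ratio at most $80/(\varepsilon h(\mathcal C))$ on $\mathcal C^\varepsilon$. In particular, the ratio is zero if $h(\mathcal C)=\infty$.*

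**Proof.** Take a $k$-ladder in $\mathcal C$. Replace $F_j$ by the mixture that follows $F_j$ with probability $1-\varepsilon$, and otherwise follows the distribution on $\{0,u_j\}$ with mean $\mathbb E[\min(D_j,u_j)]$. The new profile is
$$\tilde m_j(u)=(1-\varepsilon)m_j(u)+\varepsilon\,m_j(u_j)\min(1,u_j/u).$$
By (1), we have $(1-\varepsilon)m_j\le\tilde m_j\le m_j$, and $\tilde m_j(u_j)=m_j(u_j)$. The new contracts thus lie in $\mathcal C^\varepsilon$ and still form a $k$-ladder. The added atom at $u_j$ has mass $\varepsilon r_jm_j(u_j)$, so Lemma 6 applies. □

Since $\mathcal C^\varepsilon\subseteq\mathcal C^{1/2}$, Theorems 2 and 5 prove the characterization stated in Section 1.2.

### 4.3. Polynomial Rates

The last theorem shows that the orders in Theorems 1 and 3 cannot be improved in the worst case, even by informed policies. Part (a) adapts a nested-interval construction of the kind used by Bachmann et al. (2013).

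**Theorem 6.** *For every integer $k\ge1$, there are catalogs with unit revenues such that, for every inventory:*

*(a) the spread is at most $k$, and no informed policy has competitive ratio above $32/k$;*

*(b) the likelihood ratio is at most $2k^2$, and no informed policy has competitive ratio above $160/k$.*

**Proof.** (a) For $j\le k$, let $D_j$ equal $d_j=4^{-j}$ with probability $1-1/k$, and $\infty$ otherwise. All profiles lie in $[1/k,1]$, so the spread is at most $k$.

Batch $j$ consists of $c$ users with contract $j$, arriving in $[\tau_j,\tau_j+d_j/4)$. After each batch, toss a fair coin. Set $\tau_{j+1}=\tau_j+d_j/4$ on heads, and $\tau_{j+1}=\tau_j+2d_j$ on tails.

If coin $j$ is heads, all later users arrive before time $\tau_j+d_j/4+\sum_{l>j}2d_l<\tau_j+d_j$. Every unit rented to batch $j$ then stays busy until the last arrival, so the batches followed by heads receive at most $c$ units in total. Coin $j$ is independent of the number of units rented to batch $j$. Hence $\mathbb E[\mathrm{ALG}]\le2c$.

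Give weight $1/4$ to each user whose batch is followed by tails. Such a user sees load at most $c/4$ from the same batch, and at most $c/(4k)$ from each earlier batch. By (12), $\mathbb E[\mathrm{OPT}]\ge kc/16$.

(b) Let $\delta=1/(2k^2)$ and $\Gamma=4k^2+1$. For $j\le k$, put $u_j=\Gamma^{-2j}$ and $w_j=\Gamma^{j-k-1}$. Let $F_l$ have mass $w_l$ at $u_l$, mass $\delta w_j$ at every other $u_j$, and the remaining mass at zero. The mass at zero is at least $1/2$, so the likelihood ratio is at most $2k^2$.

In any of these profiles evaluated at $u_j$, the atom at $u_p$ with $p\ne j$ contributes at most $w_j\Gamma^{-|p-j|}$. These contributions sum to at most $2w_j/(\Gamma-1)=\delta w_j$. Hence
$$w_j\le m_j(u_j)\le2w_j,\qquad m_l(u_j)\le2\delta w_j=w_j/k^2\quad(l\ne j).$$
The contracts form a $k$-ladder, and $\mathbb P(D_j\ge u_j)\ge w_j\ge m_j(u_j)/2$. Apply Lemma 6 with $\varepsilon=1/2$. □

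## 5. Conclusions

Constant competitive ratios do not require identical usage distributions. The myopic policy has a constant ratio exactly when truncated means per unit of revenue agree up to a constant factor. With fixed fees and unobserved distributions, no policy improves on it by more than a constant factor. With observed distributions, finite ladder height is necessary and sufficient for a guarantee that survives small perturbations of the catalog.

Three questions remain. The first is to close the gap between $h^{-8}$ and $h^{-1}$. The second is to characterize informed policies on a catalog without perturbing it. The third is to determine what a minimum spacing between arrivals adds, since our hard instances let users arrive arbitrarily close together.
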